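# The Exact Average-Case Sample Complexity of Best Policy Identification in Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Best Policy Identification (BPI) from one trajectory of a tabular discounted MDP whose transition kernel is drawn from a Dirichlet-type prior. The error probability $\delta$ and the sample complexity are both averaged over the prior. Navigate-and-Stop, like every method that is correct on each instance, has infinite average sample complexity. We determine the optimum for almost every reward function. It is governed by the minimum cut $\beta$ of the prior's weight graph. If $\beta>1/2$, the optimum is $(1+o(1))R^2\Gamma^2/(4\delta)$, where $R$ is universal and $\Gamma$ is a navigation-weighted area of the surface on which the optimal policy switches. An algorithm that does not know the prior, and solves a single convex allocation problem, comes arbitrarily close to this value. If $\beta<1/2$ and the cut hides a decision, the optimum grows to $\delta^{1-1/\beta+o(1)}$.

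## 1 Introduction

Many uses of Reinforcement Learning ask only for a correct policy at the end of an experiment. Best Policy Identification formalizes this goal: the learner steers a single trajectory through an unknown Markov decision process (MDP), stops, and names an optimal policy.

Al Marjani, Garivier and Proutiere [2] showed that an instance $P$ needs about $T(P)\log(1/\delta)$ steps as $\delta\to0$, and introduced Navigate-and-Stop (NaS). Lazzaro, Russo and Pacchiano [1] gave finite-confidence bounds for NaS, which also involve connectivity, mixing and the sharpness of the allocation objective. They ask which of these costs are unavoidable, and whether an optimal method can be computationally efficient. They also show that MDPs with several optimal policies form a null set, and suggest that this could be useful in Bayesian sequential testing.

The null set turns out to control the Bayesian problem. A random MDP lies within distance $\varepsilon$ of it with probability of order $\varepsilon$, and then takes order $\varepsilon^{-2}$ steps to solve. Instance-wise guarantees therefore average to infinity. An optimal learner must accept a constant error probability on the instances that dominate its cost, and $T(P)\log(1/\delta)$ does not describe that regime. This leads to our question:

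*How many steps does it take to identify the optimal policy of a random MDP, and which costs of navigation are unavoidable?*

**Contributions.** Let $N(\delta)$ be the least average sample complexity at average error $\delta$.

**1.** When the minimum cut $\beta$ of the prior exceeds $1/2$, we prove
$$\lim_{\delta\to0}\delta\,N(\delta)=R^2\Gamma^2/4 .$$
To our knowledge, no rate was previously known for MDPs, and Bayesian best-arm identification was understood up to constant or logarithmic factors [4, 5].

**2.** We give an algorithm that is arbitrarily close to optimal for all such priors at once. It needs no sharpness or aperiodicity assumption and never optimizes over the non-convex set of alternative models.

**3.** We show that connectivity causes a phase transition at $\beta=1/2$, below which $N(\delta)=\delta^{1-1/\beta+o(1)}$. With a generative model there is no transition.

## 2 Problem Setting

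**Markov Decision Processes.** The state and action sets $\mathcal S,\mathcal A$ have sizes $S,A\ge2$, and $\mathcal Z=\mathcal S\times\mathcal A$. The discount $\gamma\in(0,1)$ and the rewards $r\in[0,1]^{\mathcal Z}$ are known, so we identify an MDP with its kernel $P=(P_y)_{y\in\mathcal Z}$. A deterministic policy is optimal if it maximizes $V_P^\pi(s)$ at every state. The set of *allocations* is
$$\Omega(P)=\Big\{\omega\ge0:\ \sum_y\omega_y=1,\ \ \sum_a\omega_{s,a}=\sum_y\omega_yP_y(s)\ \ \forall s\Big\}.$$
Let $h(P)\ge1$ be the largest expected time, over starting states and pairs $y$, for the uniformly random policy to play $y$. In a communicating MDP, Kac's formula shows that this policy's allocation $\omega^{\rm u}$ satisfies $\omega^{\rm u}_y\ge1/h$.

**Average-case BPI.** The kernel is drawn from a prior $\Pi$, and the initial state from a fixed distribution. An algorithm chooses actions, stops at a time $\tau$ and outputs a deterministic policy $\hat\pi$. With $\mathbb P$ and $\mathbb E$ including the draw of $P$, define
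$$N(\delta)=\inf\{\mathbb E[\tau]:\ \mathbb P(\hat\pi\text{ is not optimal})\le\delta\}.$$
The infimum is over all algorithms, including those that know $\Pi$.

**The prior.** Fix weights $\alpha(y,s')\ge0$, not all zero in any row $y$. Call $e=(y,s')$ an *edge* if $\alpha_e>0$, and suppose that the edges connect the states strongly. Let $\mathcal P$ be the set of kernels whose support is exactly the set of edges. It is open and convex in an affine space of dimension $d\ge1$. The prior has density
$$p(P)\propto f(P)\prod_eP_e^{\alpha_e-1}$$
on $\mathcal P$, where $f$ is continuous and bounded away from $0$ and $\infty$. Taking $f=1$ gives independent Dirichlet rows.

A nonempty set $U\subsetneq\mathcal S$ is *closable* if every pair in $U\times\mathcal A$ has an edge into $U$. The *minimum cut* is
$$\beta=\min_{U\text{ closable}}\ \sum_{y\in U\times\mathcal A}\ \sum_{s'\notin U}\alpha(y,s')\ \in(0,\infty].$$

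### 2.1 The Switching Surface

A *comparison* $j=(\pi,z)$ consists of a deterministic policy $\pi$ and a pair $z=(s,a)$ with $a\ne\pi(s)$. Its gap is $G_j(P)=V_P^\pi(s)-Q_P^\pi(z)$. The policy $\pi$ is uniquely optimal exactly when all its gaps are positive. We write $\mathcal P_\pi$ for this part of $\mathcal P$, and $\Delta(P)=\max_\pi\min_zG_{\pi,z}(P)$ for the minimum gap.

The *mirror* of $j$ is $j'=(\pi',(s,\pi(s)))$, where $\pi'$ is $\pi$ with action $a$ at $s$. We have $V^{\pi'}-V^\pi=-G_j(I-\gamma P_{\pi'})^{-1}e_s$. Together with the same identity for $j'$, this gives
$$G_{j'}=-\kappa_jG_j,\qquad \kappa_j=\frac{[(I-\gamma P_{\pi'})^{-1}]_{ss}}{[(I-\gamma P_\pi)^{-1}]_{ss}}\in\Big[1-\gamma,\frac1{1-\gamma}\Big].\tag{1}$$

The derivatives of the gap are
$$D_y(s'):=\frac{\partial G_j}{\partial P_y(s')}=\gamma\, w_y\,V_P^\pi(s').$$
Here $w_z=-1$, $w_{x,\pi(x)}=[(e_s-\gamma P_z)^\top(I-\gamma P_\pi)^{-1}]_x$ for each state $x$, and all other $w_y$ vanish. Since $\sum_y|w_y|\le2/(1-\gamma)$, every $G_j$, and hence $\Delta$, is Lipschitz with constant $C_0=2S/(1-\gamma)^2$ in the entrywise maximum norm $\|\cdot\|$. Second derivatives are also bounded over all kernels.

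Put $v_{j,y}=\operatorname{Var}_{P_y}(D_y)$ and $v_j=\sum_yv_{j,y}$. With $0/0=0$, define
$$\sigma_j(P)^2=\min_{\omega\in\Omega(P)}\sum_y\frac{v_{j,y}(P)}{\omega_y}.\tag{2}$$
This convex program minimizes the asymptotic variance of the estimated gap over the allocations that navigation permits.

Let $O_j\subset\mathcal P$ be the open set where $v_j>0$ and all the other gaps of $\pi$ are positive. Then $\Sigma_j=O_j\cap\{G_j=0\}$ is a smooth hypersurface. Define
$$\Gamma_j=\int_{\Sigma_j}\frac{\sigma_j\,p}{|\nabla G_j|}\,d\mathcal H^{d-1},\qquad \Gamma=\frac12\sum_j\Gamma_j,$$
where the gradient is taken within $\mathcal P$ and $\mathcal H^{d-1}$ is surface measure. Each point of the *switching surface* $\Sigma=\bigcup_j\Sigma_j$ lies in exactly two of these sets, $\Sigma_j=\Sigma_{j'}$. By (1) their integrands agree, so $\Gamma$ is a weighted area of $\Sigma$.

### 2.2 A One-Dimensional Testing Problem

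Let $X_t=\theta t+W_t$, where $W$ is a standard Brownian motion. A *rule* $\phi$ consists of a bounded, possibly randomized, stopping time $\zeta$ and a guess of the sign of $\theta$. Define
$$\rho_\phi(\theta)=\mathbb E_\theta[\zeta]+\mathbb P_\theta(\text{wrong guess}),\qquad R_K=\inf_\phi\int_{-K}^K\rho_\phi(\theta)\,d\theta,\qquad R=\sup_KR_K .$$
This is the diffuse-prior limit of a problem studied by Bather [7] and Lai [8]. Lemma 8 shows that $1/2\le R<\infty$.

### 2.3 Assumptions

For $j=(\pi,z)$, define the condition number
$$\Lambda_j(P)=\frac1{\min_eP_e}+\frac1{v_j(P)}+\sum_{z'\ne z}\frac1{|G_{\pi,z'}(P)|}.$$

**Assumption 1.** The optimal policy is not $\Pi$-almost surely constant.

**Assumption 2.** The reward function is *regular*, meaning that for every comparison $j$:

- **(R1)** For each $0\le q<\min(\beta,1)$ there is $C$ such that $\mathbb E[h^q\mathbf 1\{|G_j|\le\varepsilon\}]\le C\varepsilon$ for all $\varepsilon>0$.
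- **(R2)** There are $c,C,\varepsilon_0>0$ such that $\Pi(|G_j|\le\varepsilon,\ \Lambda_j>x)\le C\varepsilon x^{-c}$ for all $\varepsilon\le\varepsilon_0$ and $x\ge1$.

**Assumption 3** (used only when $\beta\le1/2$). The initial distribution has full support. For some $U$ attaining $\beta$, there are two kernels in the closure of $\mathcal P$ that agree on $U\times\mathcal A$, never leave $U$, and have different unique optimal policies.

Without Assumption 1 there is nothing to learn. Assumption 3 says that the far side of a minimum cut affects the answer. Assumption 2 is generic, by the following quantitative counterpart of the null-set lemma in [1].

**Proposition 1.** *For every prior of the above form, Lebesgue-almost every $r\in[0,1]^{\mathcal Z}$ is regular.*

## 3 Screen-and-Test Algorithm

The algorithm has a time scale $n$ and a tolerance $\eta$. It uses $r$ and $\gamma$, but neither the prior nor its support.

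> **Algorithm 1 (Screen-and-Test).** Let $m_0$ be the largest power of $2$ not exceeding $n/\log n$. Set $b_m=C_0\sqrt{\log(n/m)/m}$ and $J=\lceil\sqrt{\log n}\,\rceil$.
>
> 1. **Screen.** For $m=1,2,4,\dots,m_0$, play uniformly at random until every pair has $m$ fresh samples. Let $\hat P$ be the empirical kernel of the first $m$ such samples of each pair. If $\Delta(\hat P)>b_m$, stop and output its optimal policy. If screening lasts $n$ steps, stop with any output.
> 2. **Select.** For the last $\hat P$, let $\pi$ be optimal and let $j=(\pi,z)$ have the smallest gap. If $\hat P$ is not communicating or $v_j(\hat P)=0$, stop with any output.
> 3. **Allocate.** Solve (2) at $\hat P$ within a factor $1+1/\log n$. Mix the solution with weight $1/\log n$ on $\omega^{\rm u}(\hat P)$, and call the result $\hat\omega$. Set $\hat\sigma^2=\sum_yv_{j,y}(\hat P)/\hat\omega_y$.
> 4. **Test.** At state $s$, play $a$ with probability proportional to $\hat\omega_{s,a}$. Apply the rule $\phi_J$ below to the statistic (3). Output $\pi$ if it guesses a positive sign, and the mirror policy $\pi'$ otherwise.

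**Test statistic.** Let $(y_i,s_{i+1})_{i\ge0}$ be the transitions observed in step 4, and let $\hat D$ be the derivative of $G_j$ at $\hat P$. We use the one-step correction
$$\hat X_t=\frac1{\hat\sigma\sqrt n}\sum_{i<nt}\big[G_j(\hat P)+\psi(y_i,s_{i+1})\big],\qquad \psi(y,s')=\frac{\hat D_y(s')-\hat P_y\cdot\hat D_y}{\hat\omega_y}.\tag{3}$$

**Stopping rule.** The rule $\phi_J$ first inspects its input $X$ at the times $4^{-i}$, for $i=J,J-1,\dots,J_0$. If $|X_{4^{-i}}|\ge i2^{-i}$, it stops and guesses the sign of $X_{4^{-i}}$. If none of these checks triggers, it applies a fixed finite table of thresholds to $X_{4^{-J_0}+t}-X_{4^{-J_0}}$. The table and $J_0$ depend only on $\eta$ and are constructed in Lemma 8.

The computation consists of $O(\log n)$ planning problems, one convex program in $SA$ variables, and a running sum.

## 4 Exact Sample Complexity

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

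*(a) If $\beta>1/2$, then $0<\Gamma<\infty$ and*
$$N(\delta)=(1+o(1))\,\frac{R^2\,\Gamma^2}{4\delta}\qquad(\delta\to0).$$

*(b) If $\beta\le1/2$ and Assumption 3 holds, then $N(\delta)=\delta^{\,1-1/\beta+o(1)}$.*

**Theorem 3.** *Fix $\eta\in(0,1)$, and let $\delta_n$ be the error probability of Algorithm 1. For every prior covered by Theorem 2(a), we have $\delta_n\to0$ and*
$$\limsup_{n\to\infty}\ \mathbb E[\tau]/N(\delta_n)\le(1+\eta)^2 .$$

The prior is thus needed only to convert a target error into a value of $n$. Algorithm 1 also provides the upper bound in Theorem 2(b).

These results settle, in the average case, the role of the quantities identified in [1].

- Sharpness and non-uniqueness of optimal allocations cost nothing to leading order. Only the value of (2) enters.
- When $\beta>1/2$, mixing also costs nothing to leading order. Navigation enters only through the constraint in (2).
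- When $\beta<1/2$, the time spent crossing a bottleneck changes the exponent for every algorithm.

To relate $\Gamma$ to the instance-wise theory, recall the characteristic time
$$T(P)^{-1}=\sup_{\omega\in\Omega(P)}\ \inf_{P'}\ \sum_y\omega_y\,\mathrm{KL}(P_y\|P'_y),$$
where $P'$ ranges over the kernels in $\mathcal P$ that share no optimal policy with $P$.

**Proposition 4.** *Let Assumptions 1 and 2 hold. Any algorithm with error at most $\delta<1/2$ on every $P\in\bigcup_\pi\mathcal P_\pi$ has $\mathbb E[\tau]=\infty$. If $\beta>1/2$, then $\Pi(T(P)>t)\sim2\sqrt2\,\Gamma/\sqrt t$ as $t\to\infty$.*

**Remark (Symmetric priors).** If all weights equal $\alpha$, then $\beta=\alpha A(S-1)$. Suppose that the initial distribution has full support, $S\ge3$, the rewards are distinct, and $\max_ar(s,a)$ varies over $s$ by more than $(1-\gamma)/\gamma$. Then Assumption 3 holds. Indeed, make every state absorbing except one that is neither the best nor the worst. There, send any chosen action to the best state and the other actions to the worst. The chosen action is then uniquely optimal.

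**Remark (Generative model).** If any pair can be sampled at will, the proofs apply with $\Omega(P)$ the whole simplex and $h\equiv SA$. The formula in Theorem 2(a) then holds for all weights and almost every $r$ satisfying Assumption 1. The phase transition is therefore caused by navigation.

**Remark (Bandits).** For $A$ Bernoulli arms with independent uniform priors, Theorem 2 implies that the optimal number of pulls is asymptotic to $R^2\big[A(A-1)\,\mathrm B(A-\tfrac12,\tfrac32)\big]^2/(4\delta)$, where $\mathrm B$ is the beta function (Appendix G).

## 5 Related Work & Discussion

Instance-wise BPI descends from Track-and-Stop [3] and includes NaS [1, 2] and posterior sampling for episodic MDPs [6]. In Bayesian best-arm identification, Jang, Komiyama and Yamazaki [4] showed that frequentist methods have infinite average cost. They obtained the rate $1/\delta$, up to a logarithm, in terms of the prior density of ties. The paper [5] describes how the order changes when the prior vanishes at ties. Our transition has a different origin, since our priors have positive density on $\Sigma$.

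Brownian approximation of Bayes sequential tests is classical for one-parameter families [7, 8], and Adusumilli [9] combines it with adaptive sampling of two arms. Variance-based allocation under stationarity constraints, closely related to (2), appears in Zhu, Dong and Lam [10]. Cut weights and max-flow arguments for Dirichlet environments come from Tournier [11] and Sabot [12]. Proposition 1 uses the one-coordinate argument of the isolation lemma [13], and (3) is the usual influence-function correction.

Our results are averages over a prior and do not address the remainder terms of NaS on a fixed instance. The $o(1)$ terms depend on $r$ and $\Pi$, and we have no closed form for $R$. Rewards with many exact equalities may be irregular, in which case Propositions 13 and 14 still give lower bounds. Finding the exponents for such rewards, and the subpolynomial factors when $\beta\le1/2$, remains open.

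# Appendix

## A Overview of Proof

We charge $1/n$ per step and $1$ per error. The cost of an algorithm on $P$ and its risk are
$$c_n(P)=\mathbb E_P[\tau]/n+\mathbb P_P(\hat\pi\text{ is not optimal}),\qquad \mathrm{Risk}_n=\int c_n\,d\Pi .$$
For $\beta>1/2$ we show that the least risk is asymptotic to $R\Gamma/\sqrt n$. Appendix B controls the prior near $\Sigma$, and Appendix C builds the stopping rule. Appendices D and E prove the upper and lower bounds, and Appendix F converts them to fixed confidence.

Constants $c,C>0$ may change from line to line. They may depend on $S,A,\gamma,r,\Pi,\eta,q$, but not on $n$, $\varepsilon$ or $P$. We use four standard facts.

- **(F1) Maximal inequality.** For a finite Borel measure $\nu$ on $\mathbb R$, we have $\sup_{\varepsilon>0}\nu([x-\varepsilon,x+\varepsilon])/\varepsilon<\infty$ for almost every $x$.
- **(F2) Sublevel sets** [14]. A nonzero polynomial $g$ of degree at most $k$ on a convex body satisfies $\mathrm{Leb}(|g|\le x)\le C_gx^{1/k}$.
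- **(F3) Skorokhod embedding** [15, Theorem A.1]. A martingale $(M_k)_{k\le L}$ with $M_0=0$ and increments bounded by $b$ can be realized as $(W_{\zeta_k})$ for stopping times $\zeta_k$. Moreover $\zeta_k-[M]_k$ is a martingale and $\mathbb E\max_k(\zeta_k-[M]_k)^2\le CLb^4$, where $[M]_k$ is the sum of squared increments.
- **(F4) Markov chain tree theorem.** If two irreducible chains on $k$ states have transition probabilities within a factor $\lambda$ of each other, their stationary probabilities are within a factor $\lambda^{2k}$.

## B Geometry of the Prior

**Lemma 5.** *On $\mathcal P$ we have $h\le SA^S(\min_eP_e)^{-S}$. Moreover $\mathbb E[h^q]<\infty$ for $0\le q<\beta$.*

*Proof.* For $s\ne s'$, let $\lambda(s,s')$ be the largest product of edge probabilities along a simple path from $s$ to $s'$. Let $\lambda$ be its minimum over $s\neq s'$. From any state, the uniform policy plays a given pair within $S$ steps with probability at least $A^{-S}\lambda$. Hence $h\le SA^S/\lambda$, which gives the first claim.

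Fix $\beta'\in(q,\beta)$ and $P\in\mathcal P$. In each row, mark one edge of probability at least $1/S$. Give marked edges infinite capacity and every other edge capacity $\alpha_e$. A cut of finite capacity is closable, so every cut has capacity at least $\beta'$.

By the max-flow min-cut theorem there is a flow of value $\beta'$ from $s$ to $s'$. Decomposing it yields a random simple path that uses each unmarked edge $e$ with probability at most $\alpha_e/\beta'$. Averaging over this path,
$$\log\frac1{\lambda(s,s')}\le S\log S+\sum_e\frac{\alpha_e}{\beta'}\log\frac1{P_e}.$$
Thus $h^qp\le C\prod_eP_e^{\alpha_e(1-q/\beta')-1}$, which is integrable. ∎

**Proof of Proposition 1.** Fix $j=(\pi,z)$ and all rewards except $r(z)$. Then $G_j=g(P)-r(z)$, and none of $g,h,\Lambda_j$ depends on $r(z)$. For an integrable $F\ge0$ not depending on $r(z)$, apply (F1) to the image of $F\,d\Pi$ under $g$. For almost every $r(z)$,
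$$\sup_{\varepsilon>0}\ \varepsilon^{-1}\,\mathbb E[F\,\mathbf 1\{|G_j|\le\varepsilon\}]<\infty .\tag{4}$$
Taking $F=h^q$ for rational $q<\beta$ gives (R1), by Lemma 5.

If $v_j\equiv0$, then $g$ is constant on $\mathcal P$, and (R2) is trivial unless $r(z)$ equals that constant. Otherwise we claim that $\mathbb E[\Lambda_j^c]<\infty$ for some $c>0$, for almost every choice of the other rewards. Consider the three kinds of terms in $\Lambda_j$.

- $\mathbb E[P_e^{-c}]<\infty$ whenever $c<\alpha_e$.
- $\det(I-\gamma P_\pi)^4v_j$ is a nonzero polynomial, the determinant is bounded, and $p\in L^{1+c'}$ for some $c'>0$. So (F2) and Hölder's inequality give $\mathbb E[v_j^{-c}]<\infty$ for small $c$.
- Integrating over $r(z')$ shows that $\mathbb E|G_{\pi,z'}|^{-1/2}<\infty$ for almost every $r(z')$.

Now (4) with $F=\Lambda_j^c$ gives (R2). Fubini's theorem and a union over $j$ finish the proof. ∎

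For a direction $u$ tangent to $\mathcal P$, let $I_y(u)=\sum_{s'}u_y(s')^2/P_y(s')$, summed over the edges of row $y$. Define the largest information rate $I_P(u)=\max_{\omega\in\Omega(P)}\sum_y\omega_yI_y(u)$. Since $\Omega$ has a closed graph, $I_P(u)$ is upper semicontinuous in $P$.

**Lemma 6.** *The function $\sigma_j$ is continuous on $\mathcal P$, and $v_j\le\sigma_j^2\le Ch$. If $v_j(P)>0$, there is a tangent direction $u$ with $\nabla G_j\cdot u=\sigma_j(P)$ and $I_P(u)=1$.*

*Proof.* The bounds follow from $\omega_y\le1$ and $\omega_y^{\rm u}\ge1/h$.

Mixing with weight $\lambda$ on $\omega^{\rm u}$ multiplies the objective in (2) by at most $1/(1-\lambda)$. So $\sigma_j^2$ is an infimum over the allocations of policies with positive action probabilities. Each such policy gives a continuous function of $P$, so $\sigma_j$ is upper semicontinuous. It is lower semicontinuous because the objective is, and $\Omega$ has a closed graph.

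By Cauchy–Schwarz, $u_y\cdot D_y\le\sqrt{I_y(u)v_{j,y}}$, with equality when $u_y(s')$ is a nonnegative multiple of $P_y(s')(D_y(s')-P_y\cdot D_y)$. Therefore
$$\inf_{u:\ \nabla G_j\cdot u=\sigma_j}\ \sum_y\omega_yI_y(u)=\frac{\sigma_j^2}{\sum_yv_{j,y}/\omega_y}.$$
The maximum of the right side over $\Omega(P)$ is $1$. By Sion's minimax theorem, the infimum of $I_P(u)$ over the same directions is $1$. It is attained because $I_P$ is coercive. ∎

**Lemma 7.** *Under Assumptions 1 and 2, $\Sigma\neq\emptyset$ and $\Gamma>0$. If also $\beta>1/2$, then $\Gamma<\infty$, and for every $j=(\pi,z)$:*

1. *$\Pi(|G_j|\le\varepsilon\sqrt h)\le C\varepsilon$ for all $\varepsilon>0$;*
2. *$\lim_{x\to\infty}\limsup_{\varepsilon\to0}\varepsilon^{-1}\Pi(|G_j|\le\varepsilon\sqrt h,\ \Lambda_j>x)=0$;*
3. *$\lim_{\varepsilon\to0}\varepsilon^{-1}\Pi(P\in\mathcal P_\pi,\ G_j\le\varepsilon\sigma_j)=\Gamma_j$.*

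*Proof.* Take closed balls of equal radius in two different regions $\mathcal P_\pi$. Every segment joining corresponding points contains a zero of $\Delta$. Since $\Delta$ is Lipschitz, $\Pi(\Delta\le\varepsilon)\ge c\varepsilon$ for small $\varepsilon$.

By (R2), there is then a fixed $x$ with the following property. For every small $\varepsilon$, some $P$ has a comparison $j$ of an optimal policy with $G_j\le\varepsilon$ and $\Lambda_j\le x$. The sets $\{\Lambda_j\le x\}$ are compact in $\mathcal P$, so a limit point lies in $\Sigma$. The integrand of $\Gamma$ is positive and continuous, so $\Gamma>0$.

Now fix $q\in(1/2,\min(\beta,1))$. By (R1),
$$\Pi(|G_j|\le\varepsilon\sqrt h,\ 2^k\le h<2^{k+1})\le C\varepsilon2^{k(1/2-q)} .$$
Summing over $k\ge0$ proves claim 1. For claim 2, use this bound for $k>k_0$ and (R2) for $k\le k_0$. The upper limit in $\varepsilon$ is then at most $C2^{k_0/2}x^{-c}+C2^{k_0(1/2-q)}$. Let $x\to\infty$ and then $k_0\to\infty$.

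For claim 3, let $\chi=\min\{1,(2-\Lambda_j/x)_+\}\mathbf 1_{O_j}$. It is continuous with compact support in $O_j$, where $\nabla G_j\ne0$. The coarea formula gives
$$\varepsilon^{-1}\mathbb E[\chi\,\mathbf 1\{0<G_j\le\varepsilon\sigma_j\}]\longrightarrow\int_{\Sigma_j}\chi\,\frac{\sigma_jp}{|\nabla G_j|}\,d\mathcal H^{d-1}.$$
As $x\to\infty$ the right side increases to $\Gamma_j$. Since $\sigma_j^2\le Ch$, claim 1 shows that $\Gamma_j<\infty$, and claim 2 shows that the contribution of $1-\chi$ vanishes. ∎

## C The Stopping Rule

**Lemma 8.** *We have $1/2\le R<\infty$. For every $\eta>0$, one can choose $J_0$ and the table so that $\rho_{\phi_J}(\theta)\le\bar\rho(\theta)+4^{-J}$ for all $J\ge J_0$ and $\theta\ne0$. Here $\bar\rho$ is even, continuous, and bounded by an integrable function that decreases in $|\theta|$, and $\int\bar\rho\le(1+\eta)R$.*

*Proof.* For $0<\theta\le1$, the Bretagnolle–Huber inequality gives
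$$\rho_\phi(\theta)+\rho_\phi(-\theta)\ge\mathbb E_\theta\zeta+\tfrac12e^{-2\mathbb E_\theta\zeta}\ge\tfrac12 .$$
Hence $R\ge R_1\ge1/2$.

Let $Z$ be standard normal, and put
$$g_i(\theta)=\mathbb P(|\theta2^{-i}+Z|<i),\qquad e_i(\theta)=\mathbb P(Z\ge i+|\theta|2^{-i}).$$
These bound the probabilities of continuing and of guessing wrongly at time $4^{-i}$. Both are continuous and decrease in $|\theta|$, with $\int g_i=2i2^i$ and $\int e_i\le2^{i+1}e^{-i^2/2}$. If the table has risk $\rho_0$, independence of increments gives $\rho_{\phi_J}\le4^{-J}+\bar\rho$, where
$$\bar\rho=\sum_{i>J_0}4^{1-i}g_i+\sum_{i\ge J_0}e_i+g_{J_0}\rho_0 .$$
Both series converge uniformly. Their integrals are finite and tend to $0$ as $J_0\to\infty$. Taking $J_0=0$, for which $g_0=0$, and letting $J\to\infty$ bounds every $R_K$ by one constant. So $R<\infty$.

To build the table, fix $B,K\ge1$ and take a nearly optimal rule for $R_K$. Truncating it at time $B$ multiplies its risk by at most $1+1/B$. Rounding its stopping time up to a fine grid of positive times adds arbitrarily little.

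On this grid, backward induction under the uniform prior on $[-K,K]$ gives an optimal rule. It stops when $X_t$ lies in a symmetric Borel set depending on $t$, and guesses the sign of $X_t$. Approximate these sets by symmetric finite unions of intervals. The resulting table has an even continuous risk with
$$\rho_0\le B+2,\qquad \int_{-K}^K\rho_0\le(1+2/B)R .$$
Thus $\int g_{J_0}\rho_0\le(1+2/B)R+(B+2)\int_{|\theta|>K}g_{J_0}$. Choose $B$, then $J_0$, then $K$ sufficiently large. ∎

## D Proof of the Upper Bound

Put $\varepsilon_n=n^{-1/2}\log^2n$ and $\ell=e^{\sqrt{\log n}}$. Throughout, $n$ is large.

### D.1 Screening

**Lemma 9.** *Under Assumption 2, step 1 contributes $o(n^{-1/2})$ to the risk if $\beta>1/2$, and $n^{-\beta+o(1)}$ or less if $\beta\le1/2$. Step 2 is reached with probability $O(\varepsilon_n)$.*

*Proof.* At stage $m$, Hoeffding's inequality gives
$$\mathbb P_P(C_0\|\hat P-P\|\ge x)\le2S^2A\,e^{-2mx^2/C_0^2}.\tag{5}$$
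Suppose that this stage outputs a wrong policy. One of its gaps is negative at $P$ and exceeds $b_m$ at $\hat P$. Also, one gap of the true optimal policy is negative at $\hat P$. Hence $C_0\|\hat P-P\|\ge\max(b_m,\Delta(P))$, which has probability at most $C(m/n)e^{-m\Delta^2/C_0^2}$. By (R1) this averages to at most $C\sqrt m/n$. The sum over stages is $O(\sqrt{m_0}/n)=o(n^{-1/2})$.

Passing stage $m$ requires $C_0\|\hat P-P\|\ge\Delta(P)-b_m$. By (5) this has probability at most $Ce^{-\Delta/b_m}$. For $q<\min(\beta,1)$, (R1) gives
$$\mathbb E[h^qe^{-\Delta/b_m}]=\int_0^\infty e^{-x}\,\mathbb E[h^q\mathbf 1\{\Delta\le b_mx\}]\,dx\le Cb_m .$$
With $q=0$ and $b_{m_0}\le C_0\varepsilon_n$, this proves the last claim.

Once started, stage $m$ lasts at most $\min(SAmh,n)\le n(SAmh/n)^q$ steps in expectation. So the expected screening time, divided by $n$, is at most
$$C\sum_{m}(m/n)^q\sqrt{\log(n/m)/m}.$$
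By Markov's inequality this also bounds the probability of timing out. If $\beta>1/2$, take $q>1/2$. The sum is then $o(n^{-1/2})$ because $m_0/n\to0$. Otherwise it is $O(n^{-q}\log^{3/2}n)$ for every $q<\beta$. ∎

### D.2 The Good Event and Its Consequences

Call the outcome of screening *good* if step 2 is reached, $\|\hat P-P\|\le\varepsilon_n$, and the selected comparison has $\Lambda_j(P)\le\ell$. The first two conditions imply $|G_j(P)|\le2C_0\varepsilon_n$. By (5) and (R2),
$$\mathbb P(\text{step 2 is reached with an outcome that is not good})\le Ce^{-\log^3n}+C\varepsilon_n\ell^{-c}=o(n^{-1/2}).\tag{6}$$

**Lemma 10.** *Given $P$ and a good outcome, one comparison $k\in\{j,j'\}$ belongs to the unique optimal policy of $P$, unless $G_j(P)=0$. The conditional cost of steps 2–4 is at most*
$$\bar\rho\big((1+o(1))\sqrt n\,G_k(P)/\sigma_k(P)\big)+4^{-J}+Cn^{-1/11},$$
*uniformly over $P$ and the outcome.*

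*Proof.* **The decision.** The other gaps of $\pi$ at $P$ are at least $-C_0\varepsilon_n$ and have absolute value at least $1/\ell$. They are therefore at least $1/\ell$. If $G_j(P)>0$, then $\pi$ is uniquely optimal. If $G_j(P)<0$, then (1) and $\|V^{\pi'}-V^\pi\|=O(\varepsilon_n)$ show that $\pi'$ is uniquely optimal. The output is thus correct exactly when the sign of $G_j(P)$ is guessed correctly.

**The variance.** All edges have $P_e\ge1/\ell$. So $\hat P\in\mathcal P$, and $\hat P_e/P_e=1+O(n^{-1/2+o(1)})$. At both kernels, $h\le n^{o(1)}$ by Lemma 5, and $\sigma_j^2\ge v_j\ge1/(2\ell)$. In particular, the algorithm reaches step 4.

Mixing with weight $1/\log n$ on $\omega^{\rm u}$ restricts (2) to allocations with entries at least $n^{-o(1)}$, at the cost of a factor $1+o(1)$. Consider the policy of such an allocation. Passing between $P$ and $\hat P$ changes each $v_{j,y}$ by $O(\varepsilon_n)$. By (F4), it changes each $\omega_y$ by a factor $1+O(n^{-1/2+o(1)})$. Hence $\hat\sigma=(1+o(1))\sigma_j(P)$.

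By (1), the derivative of $G_{j'}$ at $P$ is $-\kappa_jD+O(\varepsilon_n)$. The same argument gives $\sigma_{j'}=(1+o(1))\kappa_j\sigma_j$. So $\theta:=\sqrt n\,G_j(P)/\hat\sigma$ satisfies $|\theta|=(1+o(1))\sqrt n\,G_k/\sigma_k$.

**The drift.** Let $\omega$ be the stationary allocation of the test policy under $P$. By (F4), $\omega_y/\hat\omega_y=1+O(n^{-1/2+o(1)})$. All action and edge probabilities are at least $n^{-o(1)}$, so the expected hitting times of this chain are at most $n^{o(1)}$.

Let $N_i(y)$ count the plays of $y$ in the first $i$ steps. The Poisson equation writes $N_i(y)-i\omega_y$ as a martingale with increments at most $n^{o(1)}$, plus a term of that size. By Azuma's inequality, with probability $1-O(1/n)$,
$$|N_i(y)-i\omega_y|\le n^{2/3}\qquad\text{for all }y\text{ and }i\le Cn .\tag{7}$$

The conditional mean $\bar\psi(y)=(P_y-\hat P_y)\cdot\hat D_y/\hat\omega_y$ is $O(n^{-1/2+o(1)})$. Taylor's theorem gives
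$$G_j(\hat P)+\sum_y\omega_y\bar\psi(y)=G_j(P)+O(n^{-1+o(1)}).$$
Let $M$ be the martingale with increments $(\psi(y_i,s_{i+1})-\bar\psi(y_i))/\hat\sigma$, which are bounded by $n^{o(1)}$. On (7),
$$\hat X_t=\theta t+M_{\lceil nt\rceil}/\sqrt n+O(n^{-1/3+o(1)})\qquad(t\le C).$$

**The noise.** We have $\sum_y\omega_y\operatorname{Var}_{P_y}(\psi)/\hat\sigma^2=1+O(n^{-1/2+o(1)})$. With (7) and Azuma's inequality, this gives $|[M]_i-i|\le n^{2/3+o(1)}$ for all $i\le Cn$, with probability $1-O(1/n)$. By (F3), $M_i=W_{\zeta_i}$ with $\max_i|\zeta_i-i|\le n^{3/4}$, except with probability $O(n^{-1/3})$.

Brownian increments over windows of length $O(n^{3/4})$ in $[0,Cn]$ are at most $n^{2/5}$, with probability $1-O(1/n)$. After rescaling, $\hat X$ is therefore within $2n^{-1/10}$ of a Brownian motion with drift $\theta$, except with probability $O(n^{-1/3})$.

The rule $\phi_J$ makes $O(J)$ threshold comparisons, each of a Gaussian variable with variance at least $c4^{-J}$. It therefore acts identically on the two processes, except with probability $O(J2^Jn^{-1/10})=O(n^{-1/11})$. Its cost is bounded, so Lemma 8 concludes. ∎

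### D.3 Bounding the Risk

**Proposition 11.** *Let Assumptions 1 and 2 hold. If $\beta>1/2$, Algorithm 1 has $\limsup_n\sqrt n\,\mathrm{Risk}_n\le(1+\eta)R\Gamma$. If $\beta\le1/2$, it has $\mathrm{Risk}_n\le n^{-\beta+o(1)}$.*

*Proof.* Steps 2–4 have bounded cost, so Lemma 9 gives the second claim.

Let $\beta>1/2$. Fix $\xi\in(0,1/2)$, and set $\tilde\rho(x)=\sup_{|\lambda-1|\le\xi}\bar\rho(\lambda x)$. Ties have prior mass zero by (R1), and $\varepsilon_n(4^{-J}+n^{-1/11})=o(n^{-1/2})$. Lemmas 9 and 10 and (6) therefore give
$$\sqrt n\,\mathrm{Risk}_n\le o(1)+\sum_{k=(\pi,z)}\int_0^\infty\tilde\rho\,d\nu_{k,n},\qquad \nu_{k,n}([0,x])=\sqrt n\ \Pi\Big(P\in\mathcal P_\pi,\ G_k\le\frac{x\sigma_k}{\sqrt n}\Big).$$
By Lemma 7, $\nu_{k,n}([0,x])\to\Gamma_kx$, and $\nu_{k,n}([0,x])\le Cx$ for all $x$ and $n$.

The function $\tilde\rho$ is continuous and has a decreasing integrable envelope $E$. Its integral against $\nu_{k,n}$ beyond $x$ is at most $C(xE(x)+\int_x^\infty E)$, which tends to $0$ uniformly in $n$. Hence the sum converges to $\sum_k\Gamma_k\int_0^\infty\tilde\rho=\Gamma\int_{\mathbb R}\tilde\rho$. Let $\xi\to0$ and apply Lemma 8. ∎

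## E Proof of the Lower Bounds

### E.1 Crossing the Switching Surface

**Lemma 12.** *Let $P\in\Sigma_j$, and let $u$ satisfy $\nabla G_j\cdot u>0$ and $I_P(u)\le1$. For every $K$ and every sequence of algorithms,*
$$\liminf_n\int_{-K}^Kc_n(P+\theta u/\sqrt n)\,d\theta\ge R_K .$$

*Proof.* Implicit constants here may depend on $P,u,K$ and $B$. For large $n$, the unique optimal policy on this segment is $\pi$ when $\theta>0$ and $\pi'$ when $\theta<0$. Truncating at $\lceil Bn\rceil$ steps multiplies the cost by at most $1+1/B$. Since $B$ is arbitrary, we may assume $\tau\le\lceil Bn\rceil$.

Work under $P$. The scores $\xi_i=\mathbf 1\{i<\tau\}\,u_{y_i}(s_{i+1})/P_{y_i}(s_{i+1})$ are bounded martingale differences. Put $x=\sum_i\xi_i/\sqrt n$ and $a=\sum_i\xi_i^2/n$. Uniformly over histories and $|\theta|\le K$, the likelihood ratio of $P+\theta u/\sqrt n$ to $P$ is
$$\prod_i(1+\theta\xi_i/\sqrt n)=\exp\big(\theta x-\theta^2a/2+O(n^{-1/2})\big).$$
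The variable $a$ is bounded by a constant $a_0$. By Azuma's inequality, $x$ has uniformly bounded exponential moments of every order.

Navigation limits how fast $a$ can grow. Since $I_P(u)\le1$, linear programming duality gives $g:\mathcal S\to\mathbb R$ with $I_y(u)+P_y\cdot g-g(s)\le1$ for every pair $y$ at state $s$. Hence the partial sums of
$$\mathbf 1\{i<\tau\}\big(\xi_i^2+g(s_{i+1})-g(s_i)-1\big)$$
form a supermartingale with bounded increments. It follows that $\mathbb E_P(a-\tau/n)_+^2=O(1/n)$.

Any output is wrong for all $\theta>0$ or for all $\theta<0$. Changing measure to $P$ and applying Cauchy–Schwarz, the integral in the lemma is at least $\mathbb E_P\Psi(a,x)-o(1)$, where
$$\Psi(a,x)=a\int_{-K}^Ke^{\theta x-\theta^2a/2}\,d\theta+\int_0^Ke^{-\theta|x|-\theta^2a/2}\,d\theta .$$

By (F3), we may realize $x=W_\zeta$ for a stopping time $\zeta$ with $\mathbb E(\zeta-a)^2=O(1/n)$. Put $\zeta'=\min(\zeta,a_0+1)$. Then $(a,x)-(\zeta',W_{\zeta'})\to0$ in probability. Both pairs are tight, and $\Psi$ is continuous and bounded in $L^2$ along both. So $\mathbb E\Psi(a,x)-\mathbb E\Psi(\zeta',W_{\zeta'})\to0$.

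By Girsanov's theorem, $\mathbb E\Psi(\zeta',W_{\zeta'})$ is the integrated risk of the rule that stops at $\zeta'$ and guesses the sign of $X_{\zeta'}$. It is at least $R_K$. ∎

**Proposition 13.** *For every reward function and every sequence of algorithms, $\liminf_n\sqrt n\,\mathrm{Risk}_n\ge R\Gamma$.*

*Proof.* Fix $\lambda\in(0,1)$ and $\Gamma'<\Gamma$. At each point of $\Sigma$, shrink the direction from Lemma 6 slightly. The resulting $u$ satisfies $I_P(u)\le1$ and $\nabla G_j\cdot u\ge\lambda\sigma_j$ throughout a neighbourhood. By inner regularity, there are finitely many disjoint compact sets $F\subset\Sigma$, each inside one such neighbourhood, whose weighted areas sum to at least $\Gamma'$.

For small $x_0$, the maps $(P,x)\mapsto P+xu$ on the sets $F\times[-x_0,x_0]$ have disjoint images in $\mathcal P$. They are injective because $G_j$ increases along $u$, and their Jacobian is $\nabla G_j\cdot u/|\nabla G_j|$. Thus, for large $n$,
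$$\sqrt n\,\mathrm{Risk}_n\ge\sum_F\int_F\frac{\lambda\sigma_j}{|\nabla G_j|}\int_{-K}^K(c_np)\Big(P+\frac{\theta u}{\sqrt n}\Big)\,d\theta\ d\mathcal H^{d-1}(P).$$
By Fatou's lemma, continuity of $p$ and Lemma 12, the lower limit is at least $\lambda\Gamma'R_K$. Let $\lambda\to1$, $\Gamma'\to\Gamma$ and $K\to\infty$. ∎

### E.2 Crossing a Minimum Cut

**Proposition 14.** *Under Assumption 3, every algorithm has $\mathrm{Risk}_n\ge cn^{-\beta}$ for all large $n$.*

*Proof.* Unique optimality is an open condition. We may therefore perturb the two kernels so that every edge has positive probability, except those leaving $U$. Choose a neighbourhood $\mathcal N$ of their common rows on $U\times\mathcal A$, and neighbourhoods $\mathcal N_1,\mathcal N_2$ of their other rows. Make them small enough that the unique optimal policy is constant on each $\mathcal N\times\mathcal N_i$.

Let $\mathcal N^n\subset\mathcal N$ be the part where every edge leaving $U$ has probability at most $1/(2Sn)$. Integrating $P_e^{\alpha_e-1}$ over these edges shows that its Dirichlet measure is at least $cn^{-\beta}$.

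Take $P\in\mathcal N^n\times\mathcal N_1$ and $P'\in\mathcal N^n\times\mathcal N_2$ with the same rows on $U\times\mathcal A$. With probability at least $\mathbb P(s_0\in U)/2$, the trajectory stays in $U$ up to time $\min(\tau,n)$. On this event the history has the same law under $P$ and $P'$. Either $\tau\ge n$, or the output is wrong for one of the two kernels. Hence
$$c_n(P)+c_n(P')\ge\mathbb P(s_0\in U)/2 .$$
Integrate this inequality, using that $\Pi$ dominates a positive multiple of the product Dirichlet law. ∎

## F Putting Everything Together

Let $\mathrm{Risk}^\star_n$ be the infimum of the risk over all algorithms. For all $n$ and $\delta$,
$$N(\delta)\ge n(\mathrm{Risk}_n^\star-\delta).\tag{8}$$

**Proof of Theorems 2(a) and 3.** Put $L=R\Gamma$, which is positive and finite by Lemmas 7 and 8. Proposition 13 and (8), with $n=\lceil L^2/(4\delta^2)\rceil$, give $N(\delta)\ge(1-o(1))L^2/(4\delta)$.

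For Algorithm 1, the pairs $(\mathbb E[\tau]/\sqrt n,\ \sqrt n\,\delta_n)$ are bounded by Proposition 11. Every limit point $(t,e)$ satisfies $t+e\le(1+\eta)L$. Evaluating the same algorithms at scale $\lceil\lambda^2n\rceil$ in Proposition 13 gives $t/\lambda+\lambda e\ge L$ for every $\lambda>0$. Therefore
$$L^2/4\le te\le(1+\eta)^2L^2/4,\qquad |t-e|\le L\sqrt{3\eta}.$$
In particular, $t$ and $e$ are both less than $L'=(1+3\sqrt\eta)L/2$.

For small $\delta$, the choice $n=\lceil(L'/\delta)^2\rceil$ gives error at most $\delta$ and $\mathbb E[\tau]\le(1+o(1))L'^2/\delta$. Letting $\eta\to0$ proves Theorem 2(a). Theorem 3 then follows from the bounds on $te$. ∎

**Proof of Theorem 2(b).** Take the largest $n$ with $cn^{-\beta}\ge2\delta$. Proposition 14 and (8) give $N(\delta)\ge c'\delta^{1-1/\beta}$.

Conversely, fix $q\in(0,\beta)$ and run Algorithm 1 with $n=\lceil\delta^{-1/q}\rceil$. For small $\delta$, Proposition 11 gives $\mathrm{Risk}_n\le n^{-q}\le\delta$. So the error is at most $\delta$, and $\mathbb E[\tau]\le n\delta=O(\delta^{1-1/q})$. Let $q\to\beta$. ∎

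## G Other Results

**Proof of Proposition 4.** Take $P^0\in\Sigma_j$, which exists for some $j=(\pi,z)$ by Lemma 7, and let $u$ be its direction from Lemma 6. Fix $\xi>0$. For $P\in\mathcal P_\pi$ near $P^0$, write $G=G_j(P)$ and $\sigma=\sigma_j(P^0)$. At $P'=P-(1+\xi)Gu/\sigma$ the mirror policy is uniquely optimal, and each row divergence is $O(G^2)$.

The change-of-measure inequality [2]
$$\mathbb E_P[\tau]\max_y\mathrm{KL}(P_y\|P'_y)\ge\mathrm{kl}(\delta,1-\delta)$$
gives $\mathbb E_P[\tau]\ge c_\delta/G^2$. This is not integrable near $P^0$, which proves the first claim.

As $P\to P^0$, the same alternative gives $T(P)^{-1}\le(1+o(1))(1+\xi)^2G^2/(2\sigma^2)$. For the reverse bound, fix a policy with positive action probabilities whose allocation $\omega$ is within a factor $1+\xi$ of optimal in (2) at $P^0$. Any alternative $P'$ with $\sum_y\omega_y\mathrm{KL}(P_y\|P'_y)\le G^2/\sigma^2$ is within $O(G)$ of $P$, and so has $G_j(P')<0$. By Taylor's theorem and Cauchy–Schwarz,
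$$(1-o(1))G^2\le\Big(\sum_y\frac{v_{j,y}}{\omega_y}\Big)\sum_y\omega_yI_y(P'-P)\le(2+o(1))(1+\xi)\,\sigma^2\sum_y\omega_y\mathrm{KL}(P_y\|P_y').$$
Thus $T\,G_j^2/(2\sigma_j^2)\to1$ as $G_j\to0$. By compactness, the convergence is uniform on each set $\mathcal P_\pi\cap\{\Lambda_j\le x\}$.

Finally, Pinsker's inequality with the allocation $\omega^{\rm u}$ gives $T\le Ch/\Delta^2$. So $T>t$ forces $G_j\le C\sqrt{h/t}$ for some comparison $j$ of the optimal policy. By claim 2 of Lemma 7 we may restrict to $\Lambda_j\le x$, where this $j$ is unique for large $t$. There, $\{T>t\}$ lies between the events $\{G_j\le(1\pm\xi)\sigma_j\sqrt{2/t}\}$. Claim 3 now gives $\sqrt t\,\Pi(T>t)\to\sqrt2\sum_j\Gamma_j=2\sqrt2\,\Gamma$. ∎

**Bernoulli bandits.** Take the states $\{0,\text{win},\text{lose}\}$. At state $0$, action $a$ has reward $0$ and leads to "win" with probability $p_a$ and to "lose" otherwise, where the $p_a$ are independent and uniform. All other pairs return to $0$ and have distinct rewards, with those at "win" above those at "lose". One pull takes two steps, and $\beta=A$.

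The gaps at "win" and "lose" are nonzero constants. The gaps at $0$ equal $k(p_a-p_b)$, where $a=\pi(0)$ and $k>0$ depends only on $\pi$. Both $h$ and $1/v_j$ are at most $C/(p_a(1-p_a))$, and every other term of $\Lambda_j$ involves at most one of $p_a,p_b$. Integrating first over the other of these two variables verifies (R1), and (R2) with $c=1/2$.

On the surface $p_a=p_b=x$, the optimal allocation gives each of the two arms mass $1/4$, so $\sigma_j^2=8k^2x(1-x)$. Hence
$$\Gamma=\binom A2\int_0^1\sqrt{8x(1-x)}\;x^{A-2}\,dx=\sqrt2\,A(A-1)\,\mathrm B\big(A-\tfrac12,\tfrac32\big).$$
Dividing $R^2\Gamma^2/(4\delta)$ by two gives the number of pulls stated in Section 4.
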